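# Lower bounds for lifting in the integer single node flow set with several capacities

Claude

*Autonomous unpublished manuscript*

**Abstract.** With two arc capacities, the convex hull of the integer single node flow set has been described by extending a logarithmic number of inequalities for two arcs. We determine how far this approach can go for a fixed number $k\ge3$ of capacities. One arc per capacity is not enough: every facet is lifted from a facet on at most $2k-2$ arcs, and this number is attained. We construct sets with $L$-bit data whose facets require $\Omega(L^{2k-3})$ different knapsack inequalities to be lifted, none of which defines a facet of the knapsack polytope. The exponent is optimal, since $O(L^{2k-3+\varepsilon})$ inequalities suffice for any number of arcs and any $\varepsilon>0$.

*Keywords:* Single node flow set; Lifting; Facets; Lower bounds

## 1. Introduction

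A common way to describe a mixed integer set is to find the facets of a small restriction and then lift them. We study the limits of this method for the integer Single Node Flow (SNF) set

$$\mathcal X=\Big\{(y,x)\in\mathbb Z_+^N\times\mathbb R^N:\ \sum_{t\in N}x_t\le D,\ \ 0\le x_t\le u_ty_t,\ t\in N\Big\}.$$

The arcs are partitioned into nonempty classes $N_1,\dots,N_k$, and $u_t=a_i$ for $t\in N_i$. The capacities $a_1,\dots,a_k$ are distinct positive integers, smaller than the integer $D$. We write $\mathcal P=\operatorname{conv}(\mathcal X)$, and $L\ge1$ denotes a number with $D/\min_i a_i\le2^L$.

The polyhedral study of SNF sets goes back to Padberg, Van Roy and Wolsey (1985), who considered binary $y$. For integer $y$, Pochet and Wolsey (1995) treated divisible capacities, and Agra and Constantino (2006b) treated constant bounds. For two arcs, Agra and Constantino (2006a) gave a description with $O(L)$ inequalities, derived from two-dimensional knapsack polyhedra. Agra and Constantino (2016) extended these *Euclidean inequalities* to any number of arcs with two capacities. In the related continuous knapsack set, Dash, Günlük and Wolsey (2016) found that the facets change in nature when a third integer variable is present.

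For general $k$, the lower bounds that we know of come from the knapsack polytope $\operatorname{conv}\{z\in\mathbb Z_+^k:az\le D\}$. Its number of vertices has worst-case order $L^{k-1}$, by results of Morgan (1991) and Veselov; see Zolotykh (2006). We show that the flow set has a further source of complexity.

Consider a valid inequality

$$\sum_{t\in N}(\beta_tx_t-\gamma_ty_t)\le\delta. \tag{1.1}$$

A facet (1.1) is *lifted from* $S\subseteq N$ if deleting the terms outside $S$ leaves a facet of the convex hull of the SNF set on the arcs of $S$. It is *irreducible* if it is lifted from no proper subset of $N$. The *base* of (1.1) is the valid knapsack inequality

$$pz\le\delta,\qquad p_i=\max_{t\in N_i}(\beta_ta_i-\gamma_t).$$

It results from saturating one best arc in each class and closing the others. Bases are counted up to positive scaling. The inequalities that define $\mathcal X$ are called *trivial*.

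We prove the following for each fixed $k\ge3$.

1. Every nontrivial facet is lifted from at most $2k-2$ arcs (Theorem 2.3).
2. For all large $L$, some set with $2k-2$ arcs and $D\le 2^L$ has $\Omega(L^{2k-3})$ irreducible facets with distinct bases (Theorem 3.6).
3. For any number of arcs and any $\varepsilon>0$, the nontrivial facets have $O(L^{2k-3+\varepsilon})$ bases (Theorem 4.2).

The second statement is the main result. For three capacities it gives $\Omega(L^3)$ bases, although the knapsack polytope has only $O(L^2)$ faces.

Sections 2, 3 and 4 prove the three statements in turn. Implied constants never depend on $L$ or $|N|$.

## 2. Irreducible facets of the integer single node flow set

Let $r(z)=D-az$ and

$$\mathcal Y_0=\{z\in\mathbb Z_+^k:r(z)\ge0\},\qquad \mathcal Y_t=\{z\in\mathbb Z_+^k:0<r(z)<u_t\}\quad(t\in N).$$

Call a point of $\mathcal X$ *basic* in either of two cases:

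- $x_t=u_ty_t$ for all arcs;
- $\sum x_t=D$, one arc satisfies $u_t(y_t-1)<x_t<u_ty_t$, and all other arcs are saturated.

A basic point thus consists of full loads, counted by class in a vector $z$, and possibly one partial load $r(z)$ on an arc $t$ with $z\in\mathcal Y_t$.

The polyhedron $\mathcal P$ is full-dimensional, and its extreme rays are the unit vectors of the $y_t$. Its vertices are basic. Indeed, at a vertex $y_t=\lceil x_t/u_t\rceil$, and $x$ is a vertex of the polytope obtained by fixing $y$.

The full loads contribute at most $pz$ to (1.1), with equality exactly when they use only arcs attaining the maxima $p_i$. This gives the following test.

**Proposition 2.1.** *Inequality (1.1) is valid if and only if $\gamma\ge0$ and*

$$pz\le\delta\quad(z\in\mathcal Y_0),\qquad pz+\beta_tr(z)-\gamma_t\le\delta\quad(t\in N,\ z\in\mathcal Y_t). \tag{2.1}$$

Let $F_0\subseteq\mathcal Y_0$ and $F_t\subseteq\mathcal Y_t$ be the sets where equality holds. The *tight system* has unknowns $(p',\delta',\beta',\gamma')$ and these equations:

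- $(E_0)$: $p'z=\delta'$ for $z\in F_0$.
- $(E_t)$, for $t\in N_i$: $p'z+\beta'_tr(z)-\gamma'_t=\delta'$ for $z\in F_t$. In addition, $\gamma'_t=0$ if $\gamma_t=0$, and $\beta'_ta_i-\gamma'_t=p'_i$ if $t$ attains $p_i$.

**Proposition 2.2.** *If (1.1) defines a facet, the solution space of its tight system is one-dimensional. The converse holds for a valid inequality with $\delta>0$ in which each $p_i$ is attained by one arc only.*

**Proof.** A solution gives an equation $\beta'x-\gamma'y=\delta'$ that holds at all tight basic points and is preserved along all tight rays. It therefore holds on the face. The equation determines $p'$, so this linear correspondence is injective. If each $p_i$ is attained once, any equation of the face gives a solution, with $p'$ read from the attaining arcs. ∎

**Theorem 2.3.** *Let $k\ge2$. Every nontrivial facet of $\mathcal P$ is lifted from a set of at most $\max\{3,2k-2\}$ arcs on which it has the same base.*

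**Proof.** We have $\beta\ge0$, since $\beta_t<0$ would force $x_t=0$ on the facet. Also $\delta>0$. Otherwise (2.1) gives $\gamma_t\ge\beta_tu_t$ for all $t$, and the trivial inequalities imply (1.1). Some vertex of the facet has $\sum x_t<D$, so

$$\text{there is }z^0\in F_0\text{ with }r(z^0)>0. \tag{2.2}$$

For $t\in N\cup\{0\}$, let $V_t\subseteq\mathbb R^{k+1}$ be the space of pairs $(p',\delta')$ for which $(E_t)$ is solvable. By Proposition 2.2 and $\delta>0$, the equations $(E_t)$ determine $(\beta'_t,\gamma'_t)$ uniquely from $(p',\delta')$, and

$$V_0\cap\bigcap_{t\in N}V_t=\mathbb R(p,\delta). \tag{2.3}$$

Taking $\beta'_t=1$ and $\gamma'_t=0$ shows that $(a,D)\in V_t$ for all $t\in N$. We distinguish three kinds of arcs.

(i) *The arc $t\in N_i$ attains $p_i$.* After substituting $\gamma_t=\beta_ta_i-p_i$, all validity conditions for $t$ are lower bounds on $\beta_t$. By uniqueness, one of them is tight. So all such arcs of $N_i$ have the same coefficients and the same $V_t$. Keep one in each class.

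(ii) *It does not attain $p_i$, and $\gamma_t=0$.* At a tight point given by (2.2), we can increase $y_t$ and add a small flow on $t$. Hence $\beta_t=0$, $F_t\subseteq F_0$ and $V_t\supseteq V_0$. Discard these arcs.

(iii) *It does not attain $p_i$, and $\gamma_t>0$.* Then $V_t$ also contains $(0,1)$.

If $p$ is not a multiple of $a$, the spaces of kind (iii) share three independent vectors. At most $k-2$ of them therefore have the same intersection as all of them. Keep those arcs.

If $p$ is a multiple of $a$, the slack in (2.1) is an affine function of $r(z)$. By uniqueness it vanishes at two values of $r$, so $F_t=\mathcal Y_t$. These sets are nested, and it suffices to keep one arc of kind (iii) with largest capacity.

The arcs kept still give (2.3). By Proposition 2.2, the restriction to them defines a facet. ∎

When $\gamma>0$ there is a simple test for irreducibility. The restriction to $S$ defines a bounded face, so it can be a facet only if at least $2|S|$ tight basic points use no arc outside $S$.

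**Example 2.4.** Let $u=(5,7,7)$ and $D=13$, and consider

$$3x_1-5y_1+4x_2-14y_2+2x_3-2y_3\le24.$$

The vectors with $0\le r(z)<7$ are $(1,1)$, $(2,0)$ and $(0,1)$. The inequality is valid, with $F_0=\{(1,1)\}$, $F_1=\{(2,0)\}$, $F_2=\{(0,1)\}$ and all three vectors in $F_3$. It defines a facet by Proposition 2.2. The six tight basic points use the arc sets $12,\ 1,\ 2,\ 123,\ 13,\ 23$, so the facet is irreducible.

Theorem 2.3 is therefore sharp for $k=2$, although its proof shows that two arcs suffice unless $p$ is a multiple of $a$. The example concerns lifting as defined in Section 1. We do not claim that it is missing from the families of Agra and Constantino (2016).

**Example 2.5.** Let $u=(7,9,13,13)$ and $D=24$, and consider

$$2x_1-7y_1+2x_2-9y_2+\tfrac52x_3-\tfrac{37}2y_3+x_4-2y_4\le23.$$

Its base is $7z_1+9z_2+14z_3\le23$. The table lists all $z$ with $0\le r(z)<13$.

| $z$ | (2,1,0) | (0,1,1) | (3,0,0) | (1,0,1) | (0,2,0) | (1,1,0) | (2,0,0) | (0,0,1) |
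|---|---|---|---|---|---|---|---|---|
| $r(z)$ | 1 | 2 | 3 | 4 | 6 | 8 | 10 | 11 |
| $23-pz$ | 0 | 0 | 2 | 2 | 5 | 7 | 9 | 9 |
| belongs to | $F_0$ | $F_0,F_4$ | | $F_4$ | $F_1$ | $F_2$ | | $F_3,F_4$ |

The same tests show that this is an irreducible facet. The set $F_0$ gives only $p_3=2p_1$. It is the fourth arc that fixes the ratio $p_1:p_2$.

## 3. A lower bound on the number of bases

Throughout this section $k\ge3$ and $d=k-1$. Points of $\mathbb R^k$ are written $(w,r)$ with $w\in\mathbb R^d$. An *affine lattice* is a translate of a lattice of full rank.

We first isolate the lattice pattern behind a facet in which $k-2$ additional arcs each impose one condition on the base. We then construct one such pattern and multiply it by units of a number field.

### 3.1. Configurations and facets

**Definition 3.1.** A *configuration* in an affine lattice $\Gamma$ consists of three-point sets $T_1,\dots,T_{d-1}$, a two-point set $T_d$ and a point $Q$, all in $\Gamma$. It has positive multipliers $\lambda\in\mathbb R^d$, $\theta_1,\dots,\theta_d$ and $\psi$, with $\theta_i<\theta_d$ for $i<d$, such that:

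- **(C1)** $T_i$ is the set of minimizers of $\lambda w+\theta_ir$ over $\Gamma\cap\mathbb R_+^k$, and its points have positive coordinates. We denote the minimum by $\mu_i$.
- **(C2)** The $2k-3$ linear equations in $(\lambda,\theta)\in\mathbb R^{2k-2}$ stating that $\lambda w+\theta_ir$ is constant on $T_i$, for $i=1,\dots,d$, are independent.
- **(C3)** $Q$ is the only point of $\Gamma$ with $w\ge0$, $r\le0$ and $\lambda w-\psi r\le\mu_d$. It satisfies the sign conditions strictly and the last condition with equality.

We identify $z\in\mathbb Z^k$ with the corresponding point of

$$\Gamma(a,D)=\{(z_1,\dots,z_d,r(z)):z\in\mathbb Z^k\}.$$

**Proposition 3.2.** *Let $a_k$ be the smallest capacity, and take a configuration in $\Gamma(a,D)$ whose points have $z_k\ge1$. Give arcs $1,\dots,k$ the capacities $a_1,\dots,a_k$, and give arcs $k+1,\dots,2k-2$ the capacity $a_k$. Put $\lambda_k=0$. Then*

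$$\sum_{t=1}^k\big[(\theta_d+\psi)x_t-(\psi a_t+\lambda_t)y_t\big]+\sum_{i=1}^{k-2}\big[(\theta_d-\theta_i)x_{k+i}-(\mu_d-\mu_i)y_{k+i}\big]\le\theta_dD-\mu_d$$

*defines an irreducible facet. Its base has $p_t=\theta_da_t-\lambda_t$ and is tight at exactly two points of $\mathcal Y_0$.*

**Proof.** For $i<d$, evaluating $\lambda w+\theta_ir$ on $T_d$ gives $\mu_i<\mu_d$. Hence $\gamma>0$, the vector $p$ is as stated, and only arcs $1,\dots,k$ attain its entries. The slacks in (2.1) are:

- $\lambda w+\theta_dr-\mu_d$ at $z$, for $z\in\mathcal Y_0$;
- $\lambda w+\theta_ir-\mu_i$ at $z$, for $z\in\mathcal Y_{k+i}$;
- $\lambda w-\psi r-\mu_d$ at $z+e_t$, for $z\in\mathcal Y_t$ and $t\le k$.

They are nonnegative by (C1) and (C3). Translation by $(0,a_k)$ preserves the lattice, so $0<r<a_k$ on each $T_i$ and $-a_k<r<0$ at $Q$. Therefore $F_0=T_d$, $F_{k+i}=T_i$, and $F_t=\{Q-e_t\}$ for $t\le k$. Since $0\notin F_0$, we have $\delta>0$.

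In a solution of the tight system, write $p'=\theta'_da-(\lambda',0)$ and $\theta'_i=\theta'_d-\beta'_{k+i}$. Then $(\lambda',\theta')$ solves the equations of (C2), and it determines all remaining unknowns. Proposition 2.2 shows that the inequality defines a facet.

There are exactly $2+k+3(k-2)=2|N|$ tight basic points, and each uses all of the arcs $1,\dots,k$. Closing one of these arcs leaves no tight point. Closing $j\ge1$ other arcs leaves $2|N|-3j<2(|N|-j)$ tight basic points. So the facet is irreducible. ∎

### 3.2. Existence and stability of configurations

**Lemma 3.3.** *Some affine lattice in $\mathbb R^k$ contains a configuration.*

**Proof.** Choose powers of two $1=q_1<\dots<q_{d+1}$ and real numbers

$$1.4\,q_i/q_{i+1}<\rho_i<1.6\,q_i/q_{i+1}\qquad(i=1,\dots,d),$$

with $1,\rho_1,\dots,\rho_d$ linearly independent over $\mathbb Q$. Make the choices in the order $q_2,\rho_1,q_3,\rho_2,\dots$, taking each $q_{i+1}$ sufficiently large in terms of the earlier choices.

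Put $\alpha_i=\sum_{j\le i}1/q_j$. Take $\alpha$ slightly above $\alpha_{d+1}$ and outside the rational span of $1,\rho_1,\dots,\rho_d$. Then $\xi_i=q_i(\alpha-\alpha_i)$ lies between $q_i/q_{i+1}$ and $1.1\,q_i/q_{i+1}$. Define

$$\Gamma=\Big\{(w,r):w\in\mathbb Z^d,\ \ r\equiv\rho_1-\alpha w_1+\sum_{j\ge2}(\rho_j-\rho_1)w_j \pmod 1\Big\}.$$

It contains $P_1=(0,\rho_1)$, $P_i=(e_i,\rho_i)$ for $i\ge2$, and $P'_i=P_i+(q_ie_1,-\xi_i)$. Let

$$T_i=\{P_i,P'_i,P_{i+1}\}\quad(i<d),\qquad T_d=\{P_d,P'_d\}.$$

The equations of (C2) determine all unknowns from $\lambda_1$, so they are independent. For $\lambda_1=1$, the solution and the common values $\mu_i$ on $T_i$ are

$$\theta_i=q_i/\xi_i,\quad \mu_1=\theta_1\rho_1,\quad\lambda_{i+1}=\mu_i-\theta_i\rho_{i+1},\quad\mu_{i+1}=\lambda_{i+1}+\theta_{i+1}\rho_{i+1}.$$

The growth of the $q_i$ makes $\theta_i$ increasing and gives

$$1.2\,q_i<\mu_i<2q_i,\qquad \mu_i-0.1<\lambda_{i+1}<\mu_i.$$

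In particular, all $\lambda_j\ge1$.

Let $(w,r)\in\Gamma\cap\mathbb R^k_+$ satisfy $\lambda w+\theta_ir\le\mu_i$. Then $\sum w_j<2q_i$, $r<2\xi_i<1$, and $w_j=0$ for $j\ge i+2$. If $i<d$ and $w_{i+1}\ge1$, then $w=e_{i+1}$ and the point is $P_{i+1}$.

Otherwise put $n_1=1-\sum_{j=2}^iw_j$, and $n_j=w_j$ for $2\le j\le i$. The congruence becomes

$$\sum_{j<i}n_j\rho_j-\alpha_iw_1\equiv r-n_i\rho_i+w_1\xi_i/q_i\pmod1.$$

The right side is $O(q_i^2/q_{i+1})$. The left side belongs to a finite set fixed before $q_{i+1}$ is chosen. For large $q_{i+1}$, the left side must therefore be an integer. Linear independence gives $n_j=0$ for $j<i$, and hence $n_i=1$. Since $\alpha_i$ has denominator exactly $q_i$, we get $w_1\in\{0,q_i\}$. The point is $P_i$ or $P'_i$. So $T_i$ is the required set of minimizers.

Now translate everything by $(\frac12,\dots,\frac12,\tau)$. For small $\tau>0$ the minimizers are preserved and have positive coordinates, so (C1) and (C2) hold.

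For (C3), keep the original coordinates and the original $\mu_d$. For points of $\Gamma$ with $w\ge0$ and $r+\tau<0$, consider

$$\frac{\mu_d+\theta_d\tau-\lambda w}{-r-\tau}=-\theta_d+\frac{\mu_d-\lambda w-\theta_dr}{-r-\tau}.$$

This is positive at $(0,\rho_1-1)$, and it exceeds any given positive number at only finitely many points. Let $\psi$ be its maximum.

Distinct points of $\Gamma$ have distinct $r$, so two of them give the same positive value for at most one $\tau$. After excluding countably many $\tau$, the maximizer is unique and no point has $r+\tau=0$. Its translate is $Q$. ∎

The next lemma lets us perturb the sets $T_i$ independently of each other.

**Lemma 3.4.** *For each configuration there is a neighbourhood $\mathcal U$ of the identity, among affine maps of $\mathbb R^k$, with the following property. If $\varphi_1,\dots,\varphi_d\in\mathcal U$, the sets $\varphi_iT_i$ and the point $\varphi_dQ$ satisfy Definition 3.1 for suitable multipliers, when (C1) for index $i$ is read in $\varphi_i\Gamma$ and (C3) is read in $\varphi_d\Gamma$.*

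**Proof.** Independence in (C2) is an open condition, and the normalized solution varies continuously. Determine $\psi$ by equality at $\varphi_dQ$. All strict inequalities persist.

The simplices $\{(w,r)\ge0:\lambda w+\theta_ir\le\mu_i\}$ and the simplex in (C3) are compact. Their preimages under the corresponding maps $\varphi_i$ vary continuously, so they acquire no new point of the discrete set $\Gamma$. ∎

To return to integer data we use a lattice approximation in the manner of Paz and Schnorr (1987).

**Lemma 3.5.** *Fix an affine lattice $\Gamma$. For every large integer $M$ there are positive integers $\sigma,a_1,\dots,a_k,D\le M^{O(1)}$ and an affine map $\chi$, with coefficients within $O(1/M)$ of the identity, such that $\sigma\chi(\Gamma)=\Gamma(a,D)$.*

**Proof.** Write $\Gamma=b+B\mathbb Z^k$, and round $MB$ to an integer matrix $B_1$. The Hermite normal form gives $B_1=HU$, with $H$ lower triangular, $U$ unimodular, and entries bounded by $M^{O(1)}$.

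Let the integer $M'\le M^{O(1)}$ bound the entries of $U$, and put $\sigma=MM'$. Let $J$ have ones just above the diagonal and zeros elsewhere. Then

$$B_2=(M'H+J)U=\sigma\big(B+O(1/M)\big).$$

Rows $1,\dots,d$ and columns $2,\dots,k$ of $M'H+J$ form a triangular matrix with unit diagonal. Hence $B_2\mathbb Z^k$ projects onto $\mathbb Z^d$. It therefore has a basis $(e_1,-a_1),\dots,(e_d,-a_d),(0,-a_k)$ with $1\le a_i\le a_k=|\det B_2|$.

Round $\sigma b$ to an integer vector $b_2$. The coset $b_2+B_2\mathbb Z^k$ contains a point $(0,D)$ with $1\le D\le a_k$. Set $\chi(b+Bv)=(b_2+B_2v)/\sigma$. ∎

### 3.3. Many configurations in one lattice

Morgan (1991) and Bárány, Howe and Lovász (1992) used totally real number fields to produce many vertices of integer hulls. The orbit of one point under the units accounts for their exponent $k-1$. We apply a different unit to each $T_i$.

To show that the resulting bases are different, we use a theorem of Evertse, Schlickewei and Schmidt (2002). Let $G\le(\mathbb C^*)^n$ have finite rank $\rho$, and let $c_1,\dots,c_n$ be nonzero. Then $\sum c_jx_j=1$ has at most $\exp((6n)^{3n}(\rho+1))$ solutions in $G$ with no vanishing subsum.

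**Theorem 3.6.** *For each $k\ge3$ there is $c_k>0$ such that the following holds for all sufficiently large $L$. Some integer SNF set with $k$ capacities, $2k-2$ arcs and $D\le2^L$ has at least $c_kL^{2k-3}$ irreducible facets with pairwise distinct bases. None of these bases defines a facet of $\operatorname{conv}(\mathcal Y_0)$.*

**Proof.** *Step 1: a lattice with symmetries.* Fix a totally real field $\mathbb K$ of degree $k$ whose only proper subfield is $\mathbb Q$, for instance one whose normal closure has Galois group $S_k$. The embedding $x\mapsto(x^{(1)},\dots,x^{(k)})$ makes $\mathbb K$ dense in $\mathbb R^k$. By Lemma 3.3, and Lemma 3.4 with equal maps, some affine lattice $\Gamma\subset\mathbb K$ contains a configuration. Fix it, together with its neighbourhood $\mathcal U$.

Let $\mathcal O$ be the ring of integers. Choose a positive integer $b$ with $b\Gamma\subseteq\mathcal O$ and $b\mathcal O\subseteq\Gamma-\Gamma$. Let $\mathcal E$ be the group of totally positive units congruent to $1$ modulo $b^2$. Each $\eta\in\mathcal E$ acts diagonally on $\mathbb R^k$ and maps $\Gamma$ onto itself. The group has finite index in the unit group, so it has rank $d$ by Dirichlet's theorem.

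For large $\ell$, there are $\Omega(\ell^d)$ units in $\mathcal E$ with $|\log_2\eta^{(j)}|\le\ell$ for all $j$. Partition $\mathbb R^{d-1}$ into cubes of a small fixed side $\nu$. Classify these units by the cube containing

$$\big(\log(\eta^{(j)}/\eta^{(1)})\big)_{j=2,\dots,d}.$$

There are $O(\ell^{d-1})$ classes. Call $(\eta_1,\dots,\eta_d)$ *admissible* if its entries lie in one class and $\eta_i^{(1)}/\eta_i^{(k)}$ is largest at $i=d$. By convexity and symmetry, the number of admissible tuples is

$$\Omega(\ell^{d-1}\ell^d)=\Omega(\ell^{2k-3}).$$

*Step 2: each admissible tuple gives a configuration.* Let $\chi$ be an affine map within $2^{-C\ell}$ of the identity, where $C$ is a large constant. We claim that the sets $\chi\eta_iT_i$ and the point $\chi\eta_dQ$ form a configuration in $\chi\Gamma$. Put

$$\Delta=\operatorname{diag}\big(\eta_1^{(j)}/\eta_1^{(1)}\big)_{j\le d},\qquad G_i(w,r)=\big(\eta_i^{(1)}\Delta w,\ \eta_i^{(k)}r\big),$$

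$$\varphi_i=G_i^{-1}\chi\eta_i=(G_i^{-1}\chi G_i)(G_i^{-1}\eta_i).$$

The first factor is within $2^{O(\ell)-C\ell}$ of the identity, and the second is within $O(\nu)$. So $\varphi_i\in\mathcal U$ for suitable $\nu$ and $C$, and Lemma 3.4 provides multipliers $\lambda,\theta_i,\psi$.

The maps $G_i$ preserve signs, and $G_i\varphi_i\Gamma=\chi\Gamma$ for every $i$. The claim follows with the multipliers

$$\lambda\Delta^{-1},\qquad\theta_i\eta_i^{(1)}/\eta_i^{(k)},\qquad\psi\eta_d^{(1)}/\eta_d^{(k)}.$$

Admissibility keeps the $d$th of the new multipliers $\theta_i$ strictly largest.

*Step 3: few tuples give the same multipliers.* Take $\chi$ to be the identity. We show that the multipliers $(\lambda,\theta_d)$ of the new configuration, up to scaling, leave $O(1)$ possibilities for the tuple.

For $i<d$, the set $T_i$ is affinely independent by (C2). Its direction plane therefore contains a vector $(v,0)\ne0$, and

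$$\sum_{j\le d}\lambda_jv_j\eta_i^{(j)}=0.$$

For $i=d$, the difference $v\in\mathbb R^k$ of the two points of $T_d$ gives

$$\sum_{j\le d}\lambda_jv_j\eta_d^{(j)}+\theta_dv_k\eta_d^{(k)}=0.$$

In each equation, take a minimal vanishing subsum of nonzero terms and divide by one of its terms. By the theorem quoted above, some quotient $\eta_i^{(j)}/\eta_i^{(j')}$ with $j\ne j'$ lies in a set of $O(1)$ values.

This quotient determines $\eta_i$. Indeed, $\{x\in\mathbb K:x^{(j)}=x^{(j')}\}$ is a proper subfield, hence $\mathbb Q$, and the only positive rational unit is $1$. We can therefore select $\Omega(\ell^{2k-3})$ tuples with pairwise nonproportional vectors $(\lambda,\theta_d)$.

*Step 4: integer data.* Up to scaling, $(\lambda,\theta)$ is the vector of signed maximal minors of the system (C2). For two selected tuples, nonproportionality means that some $2\times2$ minor $f$ of their vectors $(\lambda,\theta_d)$ is nonzero. This $f$ is one of finitely many integer polynomials, evaluated at the coordinates of the points $\eta_iT_i$ of the two tuples.

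The number $f$ lies in the normal closure of $\mathbb K$. It has bounded denominator, and its conjugates have absolute value at most $2^{O(\ell)}$. Taking the norm gives $|f|\ge2^{-O(\ell)}$. Applying $\chi$ changes $f$ by at most $2^{O(\ell)-C\ell}$. For large $C$, the selected vectors therefore remain nonproportional.

Apply Lemma 3.5 with a sufficiently large $M=2^{O(\ell)}$. All selected configurations then lie in one lattice $\Gamma(a,D)$, and their coordinates are at most $2^{O(\ell)}$ in absolute value.

Adding multiples of $a_k$ to $a_1,\dots,a_d$ or to $D$ does not change this lattice. In this way, first make the capacities distinct, with $a_k$ smallest. Then increase $D$ until $D>\max a_i$ and $z_k\ge1$ at every point of every selected configuration. We still have $D\le2^{O(\ell)}$.

Proposition 3.2 now gives the irreducible facets. Their bases are distinct because $p$ determines $(\lambda,\theta_d)$ linearly. Each base is tight at only two points of the $k$-dimensional set $\mathcal Y_0$, so it defines no facet of $\operatorname{conv}(\mathcal Y_0)$. Finally, take $\ell$ to be a small constant multiple of $L$. ∎

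## 4. Optimality of the exponent

The upper bound needs an auxiliary count of optimal sets when the objective varies in a subspace. Its proof combines dyadic subdivision, as in Hayes and Larman (1983), with subdivision of a parameter space by flat directions, as in Kannan (1992).

We use the flatness theorem (see Kannan and Lovász, 1988): a convex body with no interior lattice point has lattice width bounded in terms of the dimension. The notation in the following lemma and its proof is local.

**Lemma 4.1.** *Fix positive integers $n,m,e$ and $\varepsilon>0$. Let $Y\subseteq[-2^L,2^L]^n$ be the set of integer solutions of $m$ linear inequalities. Let $C$ be a space of linear forms of dimension at most $e$. Then the forms in $C$ have $O(L^{e-1+\varepsilon})$ distinct sets of maximizers on $Y$.*

**Proof.** We use induction on $e$, the case $e=1$ being clear. Let $\dim C=e\ge2$ and $\tau=e-1+\varepsilon$.

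*Representatives.* For each set $F$ of maximizers, choose an objective that defines it and $n+1$ points of $F$ that span it affinely, allowing repetitions. Regard these points as one point of $Y^{n+1}$, on which $C$ acts by summation. This point maximizes the objective of $F'$ only if $F\subseteq F'$.

Rename the product as $Y\subset\mathbb Z^n$, and fix a linear form $g$ that is injective on $\mathbb Z^n$. Move each chosen point $z$ to the maximizer of $g$ on $Y\cap(z+C^\perp)$. We obtain a set $R$, in bijection with the sets $F$, and forms $c_z\in C$ such that:

- **(R1)** each $z\in R$ maximizes $c_z$ on $Y$, and maximizes $g$ on $Y\cap(z+C^\perp)$;
- **(R2)** for distinct $z,z'\in R$, we have $c_zz'<c_zz$ or $c_{z'}z<c_{z'}z'$.

Let $W$ be a rational subspace. A set has *size $h$ modulo $W$* if some $n-\dim W$ independent integer forms vanish on $W$ and vary by at most $2^h$ on the set. At the cost of a constant factor in the variation, these forms can be taken as a basis of the integer forms vanishing on $W$. *Size $h$* alone refers to $W=\{0\}$. It suffices to prove, for every $L\ge1$, that a subset of $R$ of size $L$ has $O(L^\tau)$ points.

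*Normalization.* Fix such a subset. An affine unimodular map puts it in a cube of side $2^{L+O(1)}$ about the origin. Intersect $Y$ with this cube, which preserves (R1) and (R2) for the subset.

Each inequality splits the integer points of the cube into two strictly separable sets. By Cramer's rule, they can be separated strictly by an inequality with integer coefficients of absolute value $2^{O(L)}$. So we may assume that $Y=P\cap\mathbb Z^n$, where the polytope $P$ is given by $O(1)$ inequalities $s_l(z)=b_l-A_lz\ge0$, and

$$s_l\ge1\ \text{ on }Y,\qquad s_l\le2^{c_0L}\ \text{ on }P$$

for a constant $c_0$.

Let $\Phi$ be a finite set of linear functions on $C$, and let $1\le h\le L$. An *$h$-cell* is a nonempty subset of $C$ obtained by fixing the signs of all $\phi$ and $\phi-2^{jh}\phi'$, for $\phi,\phi'\in\Phi$ and integers $|j|\le c_0L/h+1$. For bounded $|\Phi|$ there are $O((L/h)^{e-1})$ cells.

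Call a part of our subset *$(W,M,\kappa)$-controlled* if some $\Phi$ with $|\Phi|\le M$ has this property: for every $h\in[\kappa L,L]$ and every $h$-cell, the points $z$ of the part with $c_z$ in the cell form at most $M$ sets of size $Mh$ modulo $W$.

**Claim.** *Given $q\le n$, $M\ge1$ and $\zeta>0$, there are $\kappa,c_1>0$ with the following property for $L\ge c_1$. If $\dim W\le q$, every $(W,M,\kappa)$-controlled set can be covered, apart from $c_1L^\tau$ points, by sets of sizes $L_j\ge1$ with $\sum L_j^\tau\le\zeta L^\tau$.*

The Claim implies the lemma. The whole subset is $(\mathbb R^n,1,\kappa)$-controlled for every $\kappa$. Take $\zeta=1/2$, so that $L_j\le2^{-1/\tau}L$. Sets of bounded size have boundedly many points. For a large constant $c_2\ge2c_1$, induction on the size then bounds the number of points by $c_1L^\tau+c_2\sum L_j^\tau\le c_2L^\tau$.

*Proof of the Claim.* We use induction on $q$. For $q=0$, take $h=\kappa L$. The sum is then $O(\kappa^\varepsilon L^\tau)$, which suffices for small $\kappa$.

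Let $\dim W=q\ge1$. If all of $C$ vanishes on $W$, put $\bar c_z=g$. Otherwise put $\bar c_z=c_z$ and discard the points for which $c_z$ vanishes on $W$. By (R2) and the induction on $e$, there are $O(L^{\tau-1})$ of them.

For each remaining point, $\bar c_z$ is nonzero on $W$. By (R1), the cap

$$K_z=\{z'\in P\cap(z+W):\bar c_zz'\ge\bar c_zz\}$$

has no integer point in its relative interior.

Take an optimal basis $B$ for maximizing $\bar c_z$ on $P\cap(z+W)$, and let $v_B(z)$ be its vertex. On $z+W$ we have

$$\bar c_zv_B(z)-\bar c_zz'=\sum_{l\in B}\pi_{B,l}(\bar c_z)\,s_l(z'), \tag{4.1}$$

where the functions $\pi_{B,l}$ are linear and $\pi_{B,l}(\bar c_z)\ge0$. For fixed $B$, the point $v_B(z)$ is an affine function of $z$ modulo $W$. Let $G_z$ be the value of (4.1) at $z'=z$, and put

$$\omega_l=\max_{K_z}s_l\in[1,2^{c_0L}],\qquad E_z=\{w\in W:|A_lw|\le\omega_l\text{ for all }l\}.$$

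Clearly $K_z-K_z\subseteq E_z$. By (4.1), $\pi_{B,l}(\bar c_z)\omega_l\le G_z$ for $l\in B$, so $|\bar c_z|\le qG_z$ on $E_z$. Hence $K_z$ contains a translate of a fixed positive multiple of $E_z$, centred at the average of $v_B(z)$ and one maximizer of each $s_l$. By the flatness theorem, some nonzero form on $W$, integer on $W\cap\mathbb Z^n$, is $O(1)$ on $E_z$.

Let $U_z(h)$ be the span of the integer forms on $W$ that are bounded by $2^h$ on $E_z$. We will choose constants $1=\kappa_1>\dots>\kappa_{n+1}=\kappa$ with $\kappa_{i+1}\le\kappa_i/2$. For large $L$ we have $U_z(\kappa L)\ne0$. So for some $i\le n$,

$$U_z(\kappa_iL)=U_z(\kappa_{i+1}L)=:U.$$

Call $(i,U)$ the *type* of $z$. If two points have the same $i$, and their values $\log_2\omega_l$ differ by at most $\kappa_iL/2$, then each of their spaces $U$ contains the other. The number of types with index $i$ is therefore at most a constant $J_i$ that depends on $\kappa_i$ but not on the later constants.

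Let $W'\subsetneq W$ be the common kernel of $U$. We show below that the points of type $(i,U)$ are $(W',M',\kappa_{i+1})$-controlled, with $M'$ independent of all $\kappa_j$. The Claim then follows by choosing $\kappa_2,\kappa_3,\dots$ in turn, applying the induction hypothesis with $q-1$, $M'$ and $\zeta/(nJ_i)$.

Add all functions $\pi_{B,l}$ to $\Phi$. Fix $h\in[\kappa_{i+1}L,L]$ and an $h$-cell. The points of the given type in this cell form at most $M$ sets of size $Mh$ modulo $W$. Split these sets according to $B$.

Next, for each $l$, order a set by increasing $s_l(v_B(z))$. Start a new group whenever a point leaves the affine hull of its predecessors modulo $W$. There are at most $n+1$ groups. Modulo $W$, each point is an affine combination of the first points of its own and earlier groups, with coefficients at most $2^{O(h)}$ in absolute value by Cramer's rule. Intersecting the groups over all $l$ gives $O(M)$ sets $S$ such that

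$$s_l(v_B(z))\le2^{O(h)}s_l(v_B(z'))\qquad\text{for all }z,z'\in S\text{ and all }l. \tag{4.2}$$

Let $\bar c$ be the objective of one point of $S$. Choose $z^*\in S$ and $l^*\in B$ maximizing $\pi_{B,l}(\bar c)s_l(z)$. The objectives of $S$ lie in one cell or all equal $g$. Thus, for $z\in S$ and $l\in B$,

$$\pi_{B,l}(\bar c_{z^*})s_l(z)\le2^h\pi_{B,l^*}(\bar c_{z^*})s_{l^*}(z^*)\le2^hG_{z^*}. \tag{4.3}$$

For a suitable $t=2^{-O(h)}$, the point $v_B(z^*)+t(z-v_B(z))$ lies in $P$ by (4.2). It then lies in $K_{z^*}$ by (4.1) and (4.3). Hence $z-v_B(z)\in2^{O(h)}E_{z^*}$.

Take a basis of $U$ made of integer forms bounded by $2^h$ on $E_{z^*}$, and extend each to an integer form $u$ on $\mathbb Z^n$. On $S$, the value $u(z)$ is within $2^{O(h)}$ of $u(v_B(z))$. The latter is an affine function of integer forms that vanish on $W$ and vary by at most $2^{Mh}$ on $S$. Subtract from $u$ these forms multiplied by the integer parts of their coefficients. The resulting form agrees with $u$ on $W$ and varies by $2^{O(h)}$ on $S$. So $S$ has size $O(h)$ modulo $W'$, as required. ∎

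**Theorem 4.2.** *Fix $k\ge2$ and $\varepsilon>0$. For any number of arcs, the nontrivial facets of $\mathcal P$ have $O(L^{2k-3+\varepsilon})$ distinct bases.*

**Proof.** We use the spaces from the proof of Theorem 2.3. The vector $(a,D)$ belongs to every $V_t$ with $t\in N$, but not to $V_0$, by (2.2). Replace $V_0$ by $V_0+\mathbb R(a,D)$. By (2.3), the spaces now intersect in the plane $\Pi$ spanned by $(p,\delta)$ and $(a,D)$.

This plane has codimension $k-1$, so it is the intersection of $k-1$ proper subspaces from the list, with repetitions allowed. For these subspaces $F_t\ne\emptyset$. Each is determined by $F_t$ and by data with $O(1)$ possible values: whether $t=0$, the class of $t$, and which additional equations occur in $(E_t)$.

The set $F_t$ consists of the maximizers of $p-\beta_ta$ on $\mathcal Y_t$, where $\beta_0=0$. The product of the $k-1$ chosen sets is therefore a set of maximizers on a product of sets $\mathcal Y_t$, for an objective in

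$$\{(p'-b_1a,\dots,p'-b_{k-1}a):p'\in\mathbb R^k,\ b\in\mathbb R^{k-1}\}.$$

This space has dimension $2k-2$, and there are at most $k+1$ different sets $\mathcal Y_t$. Lemma 4.1 leaves $O(L^{2k-3+\varepsilon})$ possibilities for $\Pi$.

Finally, each plane gives at most two bases. Fix $(\bar p,\bar\delta)\in\Pi\setminus\mathbb R(a,D)$. Up to positive scaling, the base is $\pm(\bar p,\bar\delta)+c(a,D)$, and its slack at $z$ is $\pm(\bar\delta-\bar pz)+c\,r(z)$. By (2.2), $c$ is the least value that makes this slack nonnegative for all $z\in\mathcal Y_0$ with $r(z)>0$. ∎

## 5. Conclusions

For fixed $k\ge3$, a description of $\mathcal P$ by lifting must in the worst case start from $2k-2$ arcs and from $L^{2k-3+o(1)}$ knapsack inequalities. The number of arcs and the exponent are both exact. The reason is that an additional arc can impose a new linear condition on the base, and $k-2$ such conditions can be chosen almost independently.

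These bounds concern descriptions in the original variables. They do not exclude smaller extended formulations or fast separation. We have not determined whether the factor $L^\varepsilon$ in Theorem 4.2 can be removed.
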